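\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bH}{\mathbf{H}}

\title{Degenerate HJB Equations with Smooth Coefficients and Neumann Condition: Polynomial Counterexamples and Sharp Conditions for Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neumann problem for a degenerate Hamilton--Jacobi--Bellman (HJB) equation is known to be well posed when the diffusion matrix has a Lipschitz square root. We show that no smoothness of the coefficients on the closed domain can replace this assumption. In the unit ball of each dimension $d\ge2$ we construct two problems with polynomial data, affine dependence of the drift and diffusion matrix on the control, and a strictly convex quadratic control cost. The first has no continuous viscosity solution. The second degenerates at a single boundary point, and its continuous viscosity solutions form a one-parameter family. We also prove, for $C^2$ diffusion matrices that are nonnegative on a $C^2$ domain, that comparison holds if no boundary point is characteristic, or if one of the two functions has modulus of continuity $o(r\log(1/r))$. By the second example, comparison can fail with one characteristic point and a solution of modulus $O(r\log(1/r))$.
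\end{abstract}

\noindent\textbf{Keywords:} Stochastic Optimal Control, Hamilton--Jacobi--Bellman Equation, Viscosity Solutions, Neumann Boundary Condition, Non-uniqueness, Square-Root Degeneracy.

\section{Introduction}

A controlled diffusion that is kept in a compact set $\X$ by reflection leads to a Hamilton--Jacobi--Bellman (HJB) equation with a Neumann boundary condition. When the noise may degenerate, the link between the control problem and the equation rests on the comparison theorems of Ishii~\cite{Ishii91}, Crandall, Ishii and Lions~\cite{CIL}, and Barles~\cite{Barles}. Calixto, da Costa and Valle~\cite{CCV} work out this link for control-dependent noise and a nonzero boundary cost. They show that the value function is continuous and is the only viscosity solution.

These results require a Lipschitz dispersion matrix $\sigma$. The equation, however, involves only the diffusion matrix $a=\sigma\sigma^\top$, and only its values on $\X$. The structural hypothesis of~\cite{CCV}, which is met when $a$ is affine in the control and the cost is strongly convex, is also a condition on $a$. It is therefore natural to ask whether the results of~\cite{CCV} extend to every equation whose coefficients are smooth on $\X$. In the whole space nothing needs to be extended: by the theorem of Freidlin~\cite{Freidlin} and Phillips and Sarason~\cite{PS}, a nonnegative matrix of class $C^2_b$ has a Lipschitz square root. On a domain, $a$ may vanish to first order at the boundary, and that argument no longer applies.

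Two lines of earlier work bear on the question. The examples of Girsanov~\cite{Girsanov} and Watanabe and Yamada~\cite{WY} show that uniqueness can fail for a H\"older dispersion. Their diffusion matrices are not $C^2$ at the degenerate point, which is interior. On the other hand, several classes of diffusions that degenerate along a whole boundary are well posed; see Swart~\cite{Swart}, DeBlassie~\cite{DeBlassie}, and Epstein and Mazzeo~\cite{EM}. Bellman operators that degenerate on the boundary are studied in~\cite{BCR} and, on the half-line, in~\cite{Zhu,Monotone}. The last two papers contain counterexamples for a dynamic boundary condition and for the problem without a boundary condition. We know of no earlier counterexample for the Neumann problem with smooth coefficients on a smooth domain.

We answer the question in the negative, with polynomial data in the unit ball of $\R^d$, $d\ge2$. Both examples satisfy all hypotheses of~\cite{CCV} except the Lipschitz continuity of $\sigma$, and both work for every discount rate once a cost parameter is large enough.
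\begin{itemize}
\item A semilinear equation has no continuous viscosity solution (Theorem~\ref{th:none}). As a consequence, even under the hypotheses of~\cite{CCV}, no $C^k$ norms of the coefficients of the equation control the modulus of continuity of the value function (Corollary~\ref{co:modulus}).
\item A fully nonlinear equation, locally uniformly elliptic away from one boundary point $e$, has a continuum of continuous viscosity solutions. We classify them: there is exactly one for each value of $v(e)$ in an interval $[0,c_*]$ (Theorem~\ref{th:many}).
\end{itemize}
We also prove two extensions of the comparison theorem that do hold for $C^2$ diffusion matrices (Theorem~\ref{th:comparison}). Comparison is valid if the noise has a normal component at every boundary point for every control. Without that assumption, it is valid if the subsolution or the supersolution has modulus of continuity $o(r\log(1/r))$. The second example shows that one exceptional point cannot be allowed in the first statement, and that $o$ cannot be replaced by $O$ in the second.

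Several classical ideas enter the proofs. The test functions adapt those of Osgood and of Yamada and Watanabe~\cite{YW}. Trading regularity of a solution against regularity of $\sigma$ goes back to Ishii and Lions~\cite{IL}; for Lipschitz solutions the usual argument needs a H\"older exponent above $1/2$, which is not available here. Powers of the distance to the boundary serve as coordinates in~\cite{Swart,DeBlassie}. The second example combines Girsanov's time-change mechanism with the fact that points need not be removable for Pucci operators; see~\cite{ASS}.

Section~\S\ref{sec:setting} states the hypotheses and estimates the square root of $a$. Subsection~\S\ref{sec:doubling} reduces comparison to the construction of a penalization, and Subsection~\S\ref{sec:comparison} proves the comparison theorem. Subsection~\S\ref{sec:examples} contains the two counterexamples. It ends by showing that the same degeneracy arises within the hypotheses of~\cite{CCV} when a feedback control is substituted into the dynamics.

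\section{HJB Equations with Smooth Coefficients on the State Space}
\label{sec:setting}

We use the domains of~\cite{CCV}. Thus $\X=\{\phi\le0\}\subset\R^d$ is compact, with $\phi\in C^2_b(\R^d)$, $\operatorname{Int}\X=\{\phi<0\}$, and $|D\phi|=1$ on $\partial\X=\{\phi=0\}$. We write $n=D\phi$ for the outer normal and put $z=-\phi$. Taylor's formula for $\phi$ gives
\begin{equation}\label{eq:sphere}
\langle x-y,n(x)\rangle\ge-C|x-y|^2\qquad(x\in\partial\X,\ y\in\X).
\end{equation}
The control set $\U$ is compact and convex, $\beta>0$, and matrices carry the Frobenius norm. With
\[
\cL^u\psi=\langle\mu(x,u),D\psi\rangle+\tfrac12\Tr\big(a(x,u)D^2\psi\big),\qquad
F[\psi]=\beta\psi-\min_{u\in\U}\big\{\cL^u\psi+L(x,u)\big\},
\]
the problem under study is
\begin{equation}\label{eq:hjb}
F[v]=0\quad\text{in }\operatorname{Int}\X,\qquad \partial_nv=h\quad\text{on }\partial\X.
\end{equation}
It is associated with the reflected dynamics and the cost
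\begin{equation}\label{eq:sde}
dX=\mu(X,u)\,dt+\sigma(X,u)\,dW-n(X)\,dl,\qquad
\mathbb E\int_0^\infty e^{-\beta t}\big(L(X,u)\,dt+h(X)\,dl\big),
\end{equation}
where $a=\sigma\sigma^\top$ and the nondecreasing process $l$ grows only when $X\in\partial\X$.

\begin{definition}[Viscosity Solutions]
An upper semicontinuous $w:\X\to\R$ is a \emph{subsolution at $x$} if every smooth $\psi$ that touches $w$ from above at $x$, locally and relative to $\X$, satisfies
\[
F[\psi](x)\le0\ \text{ if }x\in\operatorname{Int}\X,\qquad
\min\{F[\psi](x),\partial_n\psi(x)-h(x)\}\le0\ \text{ if }x\in\partial\X.
\]
Lower semicontinuous \emph{supersolutions} are defined with contact from below, reversed inequalities, and $\max$ in place of $\min$. If no point is specified, the property is required at all points of $\X$. A \emph{solution} is a continuous function with both properties.
\end{definition}

This is the usual relaxed formulation~\cite[Section 7]{CIL}. The hypotheses of~\cite{CCV} are the following.
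\begin{itemize}
\item[$\bH_1$] $a=\sigma\sigma^\top$, where $\mu$ and $\sigma$ are bounded, continuous, and Lipschitz in $x\in\R^d$ uniformly in $u$.
\item[$\bH_2$] $L$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$.
\item[$\bH_3$] $h$ is continuous on $\partial\X$.
\item[$\bH_4$] For each smooth $\psi$, the function $\cL^u\psi(x)+L(x,u)$ on $\X\times\U$ is $C^2$ and uniformly strongly convex in $u$, and its $u$-gradient is Lipschitz in $x$ uniformly in $u$.
\end{itemize}
Under them, the value function of~\eqref{eq:sde} is continuous and is the unique solution of~\eqref{eq:hjb} \cite[Theorems 2.7, 2.11 and 2.12]{CCV}. We replace $\bH_1$ by a hypothesis on the coefficients of the equation.
\begin{itemize}
\item[$\bH_1'$] $\mu$ is as in $\bH_1$. The symmetric matrix $a$ is continuous, the functions $a(\cdot,u)$ are bounded in $C^2_b(\R^d)$ uniformly in $u$, and $a(x,u)\ge0$ for $(x,u)\in\X\times\U$.
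\end{itemize}
Only values on $\X$ matter, so polynomial data are understood to be cut off away from $\X$. Under $\bH_1'$ we let $\sigma=\sqrt a$ be the nonnegative square root on $\X\times\U$.

\begin{lemma}\label{lm:root}
Assume $\bH_1'$. For $x,y\in\X$ and $u\in\U$,
\[
|\sigma(x,u)-\sigma(y,u)|\le C\Big(|x-y|+\big|\sqrt{z(x)}-\sqrt{z(y)}\big|\Big).
\]
In particular, with $\delta=|x-y|>0$ and $m=|\sigma(x,u)-\sigma(y,u)|$,
\begin{equation}\label{eq:root}
m^2\le C\big(\delta^2+|\phi(x)-\phi(y)|\big),\qquad m^2\le\frac{C\delta^2}{z(x)+\delta}.
\end{equation}
\end{lemma}

\begin{proof}
A nonnegative matrix function on $\R^d$ of class $C^2_b$ has a Lipschitz square root, with a constant depending only on $d$ and its $C^2_b$ norm~\cite[Theorem 5.2.3]{SV}. Multiplication by a nonnegative cutoff gives the local version, which handles neighborhoods of interior points.

Near a boundary point choose a $C^2$ chart $\kappa(y',t)$ with $z(\kappa(y',t))=t$. The matrix $a(\kappa(y',s^2),u)$ is $C^2$ in $(y',s)$, uniformly in $u$, and is nonnegative for both signs of $s$. Its square root is therefore locally Lipschitz in $(y',s)$, which is the asserted estimate in the chart. A finite cover and the boundedness of $\sigma$ give it on $\X$.

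Finally, $\big(\sqrt{z(x)}-\sqrt{z(y)}\big)^2$ is at most $|z(x)-z(y)|\le C\delta$, and also at most $C\delta^2/z(x)$. This gives~\eqref{eq:root}.
\end{proof}

\subsection{Doubling of Variables}
\label{sec:doubling}

Assume $\bH_1'$, $\bH_2$ and $\bH_3$. For a function $\Phi(x,y)$ of class $C^2$ near $\X\times\X$, define
\begin{gather*}
\Sigma=\begin{pmatrix}\sigma(x,u)\\ \sigma(y,u)\end{pmatrix},\qquad \nabla^u\Phi=\Sigma^\top D\Phi,\\
\cD^u\Phi=\langle\mu(x,u),D_x\Phi\rangle+\langle\mu(y,u),D_y\Phi\rangle+\tfrac12\Tr\big(\Sigma^\top D^2\Phi\,\Sigma\big).
\end{gather*}
The chain rule reads $\cD^u f(\Phi)=f'(\Phi)\cD^u\Phi+\frac12f''(\Phi)|\nabla^u\Phi|^2$.

Let $\cZ\subset\partial\X$ be closed, possibly empty. Let $w$ be upper and $v$ lower semicontinuous on $\X$, and let them be respectively a subsolution and a supersolution at all points of $\X\setminus\cZ$. Suppose that
\begin{equation}\label{eq:contrary}
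w\le v\ \text{ on }\cZ,\qquad m_0:=\max_{\X}(w-v)>0.
\end{equation}
For $\eta>0$ choose a smooth $h_\eta$ with $|h_\eta-h|\le\eta$ on $\partial\X$, and set
\[
\tilde w=w-(h_\eta+2\eta)\phi,\qquad \tilde v=v-(h_\eta-2\eta)\phi.
\]
The function $\tilde w-\tilde v=w-v-4\eta\phi$ has maximum at least $m_0$ and is nonpositive on $\cZ$. Its set of maximum points $S_\eta$ is thus a compact subset of $\X\setminus\cZ$.

We call a family $(\Phi_\eps)$ of $C^2$ functions a \emph{penalization} if, as $\eps\downarrow0$,
\begin{itemize}
\item $\Phi_\eps\ge-o(1)$ uniformly on $\X\times\X$, and $\Phi_\eps\to0$ uniformly on the diagonal;
\item $\Phi_\eps\to+\infty$ uniformly on $\{|x-y|\ge c\}$ for each $c>0$.
\end{itemize}
We denote by $(x_\eps,y_\eps)$ a maximum point of $\tilde w(x)-\tilde v(y)-\Phi_\eps(x,y)$ on $\X\times\X$.

\begin{lemma}\label{lm:doubling}
For every penalization, the limit points of $(x_\eps,y_\eps)$ have the form $(x,x)$ with $x\in S_\eta$. If $\eta$ is small enough, no penalization satisfies, at $(x_\eps,y_\eps)$ and for all small $\eps$, both
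\begin{gather}
\langle D_x\Phi_\eps,n(x_\eps)\rangle>-\eta\ \text{ if }x_\eps\in\partial\X,\qquad
\langle D_y\Phi_\eps,n(y_\eps)\rangle>-\eta\ \text{ if }y_\eps\in\partial\X,\label{eq:P1}\\
\cD^u\Phi_\eps\le\eta\quad\text{for all }u\in\U.\label{eq:P2}
\end{gather}
\end{lemma}

\begin{proof}
Comparison with diagonal points shows that $\Phi_\eps(x_\eps,y_\eps)$ is bounded above, so $|x_\eps-y_\eps|\to0$. It also gives $\tilde w(x_\eps)-\tilde v(y_\eps)\ge\max(\tilde w-\tilde v)-o(1)$. The first assertion follows by semicontinuity, and moreover
\begin{equation}\label{eq:lower}
w(x_\eps)-v(y_\eps)\ge m_0-4\eta\max_\X|\phi|-o(1).
\end{equation}

The point $(x_\eps,y_\eps)$ maximizes $w(x)-v(y)-\Psi(x,y)$, where
\[
\Psi(x,y)=\Phi_\eps(x,y)+(h_\eta\phi)(x)-(h_\eta\phi)(y)+2\eta\big(\phi(x)+\phi(y)\big).
\]
For each $\gamma>0$, the theorem of sums~\cite[Theorem 3.2]{CIL} provides matrices $P,Q$ with
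\[
(D_x\Psi,P)\in\overline J^{2,+}_\X w(x_\eps),\qquad(-D_y\Psi,Q)\in\overline J^{2,-}_\X v(y_\eps),\qquad
\begin{pmatrix}P&0\\0&-Q\end{pmatrix}\le D^2\Psi+\gamma(D^2\Psi)^2.
\]
By~\eqref{eq:P1}, $\langle D_x\Psi,n\rangle>h$ at $x_\eps$ if $x_\eps\in\partial\X$, and $\langle-D_y\Psi,n\rangle<h$ at $y_\eps$ if $y_\eps\in\partial\X$. So the inequalities for $F$ hold at both points. We subtract them, multiply the matrix inequality by $\Sigma^\top$ and $\Sigma$, take the trace, and let $\gamma\downarrow0$. With~\eqref{eq:P2} this yields
\[
\beta\big(w(x_\eps)-v(y_\eps)\big)\le\max_u\big\{\cD^u\Psi+L(x_\eps,u)-L(y_\eps,u)\big\}
\le\eta+4\eta\max_{\X\times\U}|\cL^u\phi|+o(1).
\]
Here we used the uniform continuity of $L$ and of $\cL^u(h_\eta\phi)$ on $\X\times\U$. For small $\eta$ this contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{Comparison without a Lipschitz Dispersion}
\label{sec:comparison}

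The set of \emph{characteristic} boundary points is the compact set
\[
\cZ_a=\big\{x\in\partial\X:\ \langle a(x,u)n(x),n(x)\rangle=0\text{ for some }u\in\U\big\}.
\]

\begin{theorem}[Comparison]\label{th:comparison}
Assume $\bH_1'$, $\bH_2$ and $\bH_3$. Let $w$ be a subsolution and $v$ a supersolution of~\eqref{eq:hjb}. Then $w\le v$ on $\X$ in each of the following cases:
\begin{itemize}
\item[(i)] $w\le v$ on $\cZ_a$, which holds in particular if $\cZ_a=\emptyset$;
\item[(ii)] one of $w,v$ has a modulus of continuity that is $o(r\log(1/r))$ as $r\downarrow0$.
\end{itemize}
\end{theorem}

In both cases we assume~\eqref{eq:contrary}, with $\cZ=\cZ_a$ in (i) and $\cZ=\emptyset$ in (ii). We fix $\eta$ as in Lemma~\ref{lm:doubling} and construct a penalization that satisfies~\eqref{eq:P1} and~\eqref{eq:P2}.

\begin{proof}[Proof: Case (i)]
Put
\[
r=\big(|x-y|^2+\eps^2\big)^{1/2},\qquad s=z(x)+r,\qquad T=A-\log r+Ks\log s,
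\]
and $\Phi_\eps=\tau\big(\log\log(1/\eps)-\log T\big)$. The constants $K\ge1$ and $\tau>0$ are chosen below. Given $K$, we take $A$ so large that $T\ge1+|\log r|$ on $\X\times\X$ for all $\eps<1$. We have $T\le\log(1/\eps)+O(1)$ everywhere, with equality on the diagonal, and $T$ is bounded away from the diagonal. Hence $(\Phi_\eps)$ is a penalization.

\emph{Step 1: the interior inequality.} The function $t\mapsto t^2/(z+t)$ is increasing, so~\eqref{eq:root} gives $m^2\le Cr^2/s$. Therefore
\[
|\nabla^ur|^2\le m^2\le Cr^2/s,\qquad|\cD^ur|\le C(\delta+m^2/r)\le Cr/s.
\]
Since $r\le s\le C$, it follows, with constants independent of $K$ and $\eps$, that
\[
|\cD^u\log r|+|\nabla^u\log r|^2\le C_1/s,\qquad|\cD^us|+|\nabla^us|\le C,\qquad|1+\log s|\le CT.
\]
By the chain rule,
\[
\cD^uT\ge\frac{\frac K2|\nabla^us|^2-C_1}{s}-CKT,\qquad|\nabla^uT|^2\le\frac{2C_1}{s}+CK^2T^2.
\]
Using $T\ge1$, we obtain
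\begin{equation}\label{eq:logT}
\cD^u(-\log T)=-\frac{\cD^uT}{T}+\frac{|\nabla^uT|^2}{2T^2}\le\frac{2C_1-\frac K2|\nabla^us|^2}{sT}+CK^2.
\end{equation}

Since $S_\eta$ is compact and disjoint from $\cZ_a$, there is $c>0$ with $z+|\sigma D\phi|\ge4c$ on $S_\eta\times\U$. Choose $K=1+4C_1/c^2$. By Lemma~\ref{lm:doubling}, for small $\eps$ and every $u$ we have $z+|\sigma D\phi|\ge3c$ at $x_\eps$, and $m\le c$ at $(x_\eps,y_\eps)$. As $\nabla^us=-\sigma(x,u)D\phi(x)+\nabla^ur$, either $s\ge c$ or $|\nabla^us|\ge c$ there. In both cases the right side of~\eqref{eq:logT} is bounded above independently of $\eps$, $u$ and $\tau$.

\emph{Step 2: the boundary inequalities.} If $x\in\partial\X$, then~\eqref{eq:sphere} gives
\[
\langle D_xT,n(x)\rangle\le-\frac{\langle x-y,n(x)\rangle}{r^2}+CK|1+\log s|\le CKT.
\]
Thus the normal derivative of $-\log T$ in $x$ is at least $-CK$. The same holds in $y$ when $y\in\partial\X$. Taking $\tau$ small gives~\eqref{eq:P1} and~\eqref{eq:P2}, a contradiction.
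\end{proof}

\begin{proof}[Proof: Case (ii)]
We treat the case where $w$ has the stated modulus; in the other case one moves $y$ instead of $x$ below. Then $\tilde w$ also has a nondecreasing modulus $\varpi(r)=o(r\log(1/r))$. Write $\ell=\log(1/\eps)$.

Let $\phi_\eps$ be the convolution of $\phi$ with an even mollifier at scale $\eps^{7/8}$. Then
\begin{equation}\label{eq:moll}
|\phi_\eps-\phi|\le C\eps^{7/4},\quad|D\phi_\eps-D\phi|\le C\eps^{7/8},\quad|D^2\phi_\eps|\le C,\quad|D^3\phi_\eps|\le C\eps^{-7/8}.
\end{equation}
For $\tau\in(0,1)$, let $Y$ be the even convex function with $Y(0)=Y'(0)=0$ and
\[
Y''(\zeta)=\frac{\tau}{|\zeta|+\eps^{3/2}},\qquad\text{so that}\qquad|Y'(\zeta)|=\tau\log\big(1+|\zeta|\eps^{-3/2}\big).
\]
We use the penalization
\[
\Phi_\eps(x,y)=\frac{|x-y|^2}{2\eps}+Y(\zeta),\qquad\zeta=\phi_\eps(x)-\phi_\eps(y).
\]
From now on $(x,y)=(x_\eps,y_\eps)$, $\delta=|x-y|$, and $\eps$ is small.

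\emph{Step 1: the distance between the points.} Comparison with $(y,y)$ gives $\delta^2/(2\eps)\le\varpi(\delta)$. If $\delta\ge\eps$, then $\delta/\eps\le2\varpi(\delta)/\delta=o(\ell)$, because $\delta\to0$. Hence in all cases
\begin{equation}\label{eq:delta}
\delta=o(\eps\ell),\qquad\delta^2\le\eps^{3/2}.
\end{equation}

\emph{Step 2: the normal distance.} Fix $c>0$ with $|D\phi|\ge1/2$ on $\{0\le z\le2c\}$, and put $t=\eps^{5/4}$. We claim that $|\zeta|\le3t$ if $z(x)<c$.

Suppose not. By~\eqref{eq:moll}, $\phi(x)-\phi(y)$ has the sign of $\zeta$ and exceeds $t$ in absolute value. Move $x$ along the flow of $\pm D\phi/|D\phi|^2$ until $\phi$ has changed by $t$ in the direction of $\phi(y)$. The new point $\hat x$ lies in $\X$, and $|\hat x-x|\le2t$. The new value $\hat\zeta=\phi_\eps(\hat x)-\phi_\eps(y)$ satisfies $t\le|\hat\zeta|\le|\zeta|-t/2$. By convexity of $Y$ and maximality of $(x,y)$,
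\[
\frac{\tau t\ell}{8}\le\frac t2\,Y'(t)\le Y(\zeta)-Y(\hat\zeta)\le\varpi(2t)+\frac{2t(\delta+t)}{\eps}=o(t\ell).
\]
This contradiction proves the claim.

If $z(x)<c$, the claim and the first bound in~\eqref{eq:root} give $m^2\le C\eps^{5/4}$. If $z(x)\ge c$, the second bound in~\eqref{eq:root} gives the same estimate.

\emph{Step 3: the interior inequality.} We now have
\[
\cD^u\frac{|x-y|^2}{2\eps}\le\frac{C(\delta^2+m^2)}{\eps}\le C\eps^{1/4}.
\]
By~\eqref{eq:root}, \eqref{eq:moll} and~\eqref{eq:delta},
\[
|\cD^u\zeta|=|\cL^u\phi_\eps(x)-\cL^u\phi_\eps(y)|\le C\delta\eps^{-7/8}\le C\eps^{1/8}\ell,\qquad
|\nabla^u\zeta|^2\le C(m^2+\delta^2)\le C\big(|\zeta|+\eps^{3/2}\big).
\]
Since $|Y'(\zeta)|\le C\ell$, the chain rule gives $\cD^u\Phi_\eps\le C\tau+o(1)$, with $C$ independent of $\tau$. So~\eqref{eq:P2} holds if $\tau$ was chosen with $C\tau<\eta$.

\emph{Step 4: the boundary inequalities.} If $x\in\partial\X$, then $\phi(x)\ge\phi(y)$. Hence $\zeta\ge-C\eps^{7/4}$ and $Y'(\zeta)\ge-C\eps^{1/4}$. Also $0\le\langle D\phi_\eps(x),n(x)\rangle\le2$. By~\eqref{eq:sphere},
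\[
\langle D_x\Phi_\eps,n(x)\rangle\ge-C\delta^2/\eps-C\eps^{1/4}=-o(1).
\]
The case $y\in\partial\X$ follows because $\Phi_\eps$ is symmetric. Thus~\eqref{eq:P1} holds, a contradiction.
\end{proof}

\subsection{Examples}
\label{sec:examples}

From here on $d\ge2$, $\X$ is the closed unit ball, $\phi=(|x|^2-1)/2$ near $\X$, and $e=(1,0,\dots,0)$. In the first two examples all data are polynomials, $\mu$ and $a$ are affine in $u$, and $D^2_uL$ is a positive multiple of the identity. Hence $\bH_1'$, $\bH_2$, $\bH_3$ and $\bH_4$ hold.

\subsubsection{A Semilinear HJB Equation without Continuous Solutions}

Let $q=1-|x|^2$, and let $\partial_\vartheta=x_1\partial_2-x_2\partial_1$ be differentiation in the polar angle $\vartheta$ of $(x_1,x_2)$. For a parameter $\theta>0$ consider
\begin{equation}\label{eq:ex1}
\U=[0,1],\qquad\cL^u=q\,\partial_\vartheta^2-u\,x_2\langle x,D\rangle,\qquad L(x,u)=u^2-\theta q,\qquad h=0.
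\end{equation}
Explicitly, $a=2q\,R\otimes R$ with $R=(-x_2,x_1,0,\dots,0)$, and $\mu=-q\,(x_1,x_2,0,\dots,0)-u\,x_2\,x$. Note that
\begin{equation}\label{eq:Lq}
\cL^uq=2u\,x_2|x|^2.
\end{equation}

\begin{remark}
The controller is rewarded for moving inward. At a boundary point with $x_2<0$ no control moves the state. From points near $e$ with $q>0$, however, the angular noise and the inward drift reinforce each other, and the time needed to escape stays bounded in probability as the starting point tends to $e$. The proof expresses these two facts through barriers.
\end{remark}

\begin{theorem}[Non-existence]\label{th:none}
For every $\beta>0$ there is $\theta_0$ such that, for $\theta>\theta_0$, problem~\eqref{eq:hjb} with the data~\eqref{eq:ex1} has no continuous viscosity solution.
\end{theorem}

\begin{proof}
Suppose that $v$ is a solution. The constant $0$ is a supersolution and the constant $-\theta/\beta$ is a subsolution. By Theorem~\ref{th:comparison}(ii), $v\le0$.

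\emph{Step 1: $v(e)\ge0$.} Fix $\bar x\in\partial\X$ with $\bar x_2<0$. Choose a smooth $\chi\ge0$ with $\chi(\bar x)=0$, with $\chi=1$ on $\{x_2\ge0\}$, and with $\langle x,D\chi\rangle=0$ near $\partial\X$. Then $|\cL^u\chi|\le Cq$ on $\X$. Put
\[
w=-Aq-\frac\theta\beta\chi,\qquad\beta A=\theta+\frac{C\theta}{\beta}.
\]
Where $x_2<0$, \eqref{eq:Lq} gives $\cL^uw+L\ge-\beta Aq\ge\beta w$ for every $u$. So $w$ is a subsolution at the interior points of that region.

Now let $\psi$ touch $w$ from above at a boundary point with $x_2<0$, and suppose $\partial_n\psi>0$ there. At that point $\cL^u\psi+L=u|x_2|\partial_n\psi+u^2\ge0\ge\beta w$, so $F[\psi]\le0$. Thus $w$ is a subsolution at all points of $\X\cap\{x_2<0\}$.

On $\{x_2\ge0\}$ we have $w\le-\theta/\beta$. It follows that $\max\{w,-\theta/\beta\}$ is a Lipschitz subsolution on $\X$. It vanishes at $\bar x$, so Theorem~\ref{th:comparison}(ii) gives $v(\bar x)\ge0$. Letting $\bar x\to e$ yields $v(e)\ge0$.

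\emph{Step 2: a barrier near $e$.} Let $\nu=(x_3^2+\dots+x_d^2)/|x|^2$, with $\nu=0$ if $d=2$, and let
\[
\Omega=\{0<q\le1/2,\ |\vartheta|\le1,\ \nu\le1/2\}.
\]
On functions of $(\vartheta,q,\nu)$ the operator acts as $\cL^u=q\,\partial_\vartheta^2+(\cL^uq)\,\partial_q$. Fix a smooth $f\ge0$ with $f(s)=2-s$ for $s\le1$ and $f(s)=0$ for $s\ge3$. Define
\[
s=\vartheta q^{-2/3},\qquad\Lambda=K\big(1-q^{1/6}\big)+\sqrt\beta\,q^{1/6}f(s)\ge0.
\]
Then
\[
\Lambda_\vartheta=\sqrt\beta\,q^{-1/2}f',\qquad\Lambda_{\vartheta\vartheta}=\sqrt\beta\,q^{-7/6}f'',\qquad
\Lambda_q=\tfrac16q^{-5/6}\big(-K+\sqrt\beta\,(f-4sf')\big),
\]
and
\[
e^{\Lambda}\cL^ue^{-\Lambda}=q\Lambda_\vartheta^2-q\Lambda_{\vartheta\vartheta}-(\cL^uq)\Lambda_q.
\]
At points with $s\le1$ we select $u=0$, and the last expression equals $\beta$. At points with $s>1$ we select $u=1$. There
\[
\cL^1q=2|x|^3\sqrt{1-\nu}\,\sin\vartheta\ge\vartheta/4\ge q^{2/3}/4,
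\]
and $f$, $sf'$, $f''$ are bounded. So for $K=K(\beta)$ large, the expression is at least $q^{-1/6}(K/24-C\sqrt\beta)\ge\beta$.

With the selected control we thus have $\cL^ue^{-\Lambda}\ge\beta e^{-\Lambda}$ and $0\le\cL^uq\le2$ throughout $\Omega$. The bounded function
\[
p=e^{-\Lambda}-\vartheta^2-4q^2-2\nu
\]
therefore satisfies $\cL^up\ge\beta p-18q$. It is nonpositive where $q=1/2$, $|\vartheta|=1$ or $\nu=1/2$.

\emph{Step 3: $v(e)<0$.} For $\eps>0$ let $\psi=1/\beta-\theta p/18-\eps\log q$. With the selected control,
\begin{equation}\label{eq:barrier1}
\cL^u\psi+L\le-\frac{\theta}{18}(\beta p-18q)+1-\theta q\le\beta\psi\quad\text{in }\Omega.
\end{equation}
The function $v-\psi$ tends to $-\infty$ as $q\to0$. It is negative on the rest of $\partial\Omega$, since $v\le0$. At a positive interior maximum, the subsolution property and~\eqref{eq:barrier1} would give $\beta v\le\beta\psi$, which is absurd. Hence $v\le\psi$ in $\Omega$.

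Let $\eps\downarrow0$, and then let $q\downarrow0$ with $\vartheta=\nu=0$. We obtain $v(e)\le1/\beta-\theta\exp(-K)/18$. This contradicts Step~1 when $\theta>\theta_0:=18\exp(K)/\beta$.
\end{proof}

The theorem also limits the quantitative versions of the continuity theorem of~\cite{CCV} within its own hypotheses.

\begin{corollary}\label{co:modulus}
Let $\theta>\theta_0$, and replace $a$ by $a+\eps I$ in~\eqref{eq:ex1}, where $0<\eps\le1$. These problems satisfy $\bH_1$--$\bH_4$, and their coefficients are bounded in every $C^k(\X)$ uniformly in $\eps$ and $u$. Their value functions $v_\eps$ are not equicontinuous along any sequence $\eps\to0$.
\end{corollary}

\begin{proof}
The matrix $\sqrt{a+\eps I}$ is Lipschitz on $\X$, and composition with the projection onto $\X$ extends it to $\R^d$. By~\cite[Theorem 2.11]{CCV}, $v_\eps$ solves the corresponding problem~\eqref{eq:hjb}. Since $h=0$, we have $|v_\eps|\le\max_{\X\times\U}|L|/\beta$. An equicontinuous sequence would have a uniformly convergent subsequence. By stability of viscosity solutions~\cite[Sections 6 and 7]{CIL}, its limit would be a solution for $\eps=0$, contrary to Theorem~\ref{th:none}.
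\end{proof}

\subsubsection{A Fully Nonlinear HJB Equation with a Continuum of Solutions}

Let $g=1-x_1$ and $\rho=|x-e|$. Then
\begin{equation}\label{eq:g}
\rho^2/2\le g\le\rho\ \text{ on }\X,\qquad g=\rho^2/2\ \text{ and }\ \partial_n\rho=\rho/2\ \text{ on }\partial\X\setminus\{e\}.
\end{equation}
Let $\U$ be the set of symmetric $d\times d$ matrices with $\frac1{4d}I\le u\le I$, and take
\[
\mu=0,\qquad a(x,u)=2g(x)u,\qquad L(u)=|I-u|^2+\theta\Tr(I-u),\qquad h=1.
\]
Problem~\eqref{eq:hjb} becomes
\begin{equation}\label{eq:ex2}
\beta v-\min_{u\in\U}\big\{(1-x_1)\Tr(uD^2v)+L(u)\big\}=0\ \text{ in }\operatorname{Int}\X,\qquad\partial_nv=1\ \text{ on }\partial\X.
\end{equation}
The equation is locally uniformly elliptic on $\X\setminus\{e\}$, and $\cZ_a=\{e\}$.

\begin{theorem}[Non-uniqueness]\label{th:many}
For every $d\ge2$ and $\beta>0$ there are $\theta_1>0$ and $c_*>0$ with the following property. For $\theta\ge\theta_1$, the map $v\mapsto v(e)$ is a bijection from the continuous viscosity solutions of~\eqref{eq:ex2} onto $[0,c_*]$. The solution with $v(e)=c_*$ has modulus of continuity $O(r\log(1/r))$.
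\end{theorem}

Take for $w$ the solution with value $c_*$ at $e$, and for $v$ the one with value $0$. This pair shows that comparison can fail when $\cZ_a$ is a single point, and that Theorem~\ref{th:comparison}(ii) is false with $O$ in place of $o$.

\begin{remark}
With $u=I$ the state is a time-changed reflected Brownian motion, which does not hit $e$. By damping the noise orthogonal to $x-e$, the controller can reach $e$, where it costs nothing to remain. The dynamics allow both staying and leaving, and the equation does not decide between them.
\end{remark}

We first record an integrability estimate. On $\X\cap\{R\le\rho\le2R\}$ we have $g\ge R^2/2$, and each level set of $g$ has area at most $CR^{d-1}$. So for $p>1$ the integral of $g^{-p}$ over this shell is at most $CR^{d+1-2p}$. Summing over dyadic $R$ gives
\begin{equation}\label{eq:Lp}
\rho^\alpha/g\in L^p(\X)\qquad\text{for }0\le\alpha<1,\quad1<p<\frac{d+1}{2-\alpha}.
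\end{equation}

Next we construct the singular part of the largest solution. Write $x'=(x_2,\dots,x_d)$, and let $d\omega$ be the uniform probability measure on the unit sphere of $\R^{d-1}$. With the principal logarithm, define on $\{g>0\}$
\[
\zeta_\omega=g+i\langle\omega,x'\rangle,\qquad G=g\log g-2\int\operatorname{Re}\big(\zeta_\omega\log\zeta_\omega\big)\,d\omega,
\]
and set $G(e)=0$.

\begin{lemma}\label{lm:G}
The function $G$ has modulus of continuity $O(r\log(1/r))$ on $\X$. On $\X\setminus\{e\}$ it is smooth, $\Delta G=1/g$, and
\begin{equation}\label{eq:G}
|DG|\le C(1+|\log\rho|),\qquad|D^jG|\le Cg^{1-j}\ \ (j=2,3),\qquad\Big|D^2G-\frac{e\otimes e}{g}\Big|\le C\rho^{-3/2}.
\end{equation}
The function $k=\partial_nG$ extends to a Lipschitz function on $\partial\X$. For some $c>0$ we have $G\ge c\rho$ on $\partial\X$ near $e$.
\end{lemma}

\begin{proof}
The function $\zeta\log\zeta$ has modulus $O(r\log(1/r))$ on bounded subsets of the closed right half-plane, which gives the first assertion. Each function $\operatorname{Re}(\zeta_\omega\log\zeta_\omega)$ is harmonic, and $D^2(g\log g)=e\otimes e/g$. Hence $\Delta G=1/g$. The first two bounds in~\eqref{eq:G} follow from $\rho^2/2\le g\le|\zeta_\omega|\le2$.

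Let $\omega_1$ be the component of $\omega$ along $x'$, or along any fixed direction if $x'=0$. Its law has a bounded density on $[-\frac12,\frac12]$; this density is zero when $d=2$. We have $|\zeta_\omega|\ge\rho|\omega_1|$ and $|\zeta_\omega|\ge\rho^2/2$, so $|\zeta_\omega|^{-1}\le\sqrt2\,\rho^{-3/2}|\omega_1|^{-1/2}$. Integration in $\omega$ gives the third bound.

On $\partial\X$ put $t=\sqrt g=\rho/\sqrt2$ and $b=\omega_1\sqrt{2-t^2}$, so that $\zeta_\omega=t(t+ib)$. Then
\[
G=-t^2P(t)+2Q(t),\qquad P(t)=\int\log(t^2+b^2)\,d\omega,\qquad Q(t)=\int tb\arctan(b/t)\,d\omega.
\]
Differentiating the definition of $G$ gives $\langle x-e,DG\rangle=G-g$, and $\langle e,DG\rangle=1+P(t)$ on $\partial\X$. Therefore $k=1+P+G-g$.

For $0<t\le1$ we have $|P'(t)|\le2\int t\,(t^2+\omega_1^2)^{-1}d\omega\le C$. The $t$-derivative of the integrand of $Q$ is
\[
b\arctan\frac bt-\frac{tb^2}{t^2+b^2}+t\,\frac{db}{dt}\Big(\arctan\frac bt+\frac{tb}{t^2+b^2}\Big),
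\]
which is also bounded. So $k$ is Lipschitz near $e$, and it is smooth elsewhere. Finally, $G/t\to\pi\sqrt2\int|\omega_1|\,d\omega>0$ as $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lm:V}
There is a function $V\in C(\X)$, positive on $\X$ and smooth on $\X\setminus\{e\}$, with
\[
\beta V=g\Delta V\ \text{ on }\X\setminus\{e\},\qquad\partial_nV=1\ \text{ on }\partial\X\setminus\{e\}.
\]
Moreover, $V-\beta V(e)G\in C^1(\X)$, and $g|D^2V|$ is bounded on $\X\setminus\{e\}$.
\end{lemma}

\begin{proof}
We use the following result~\cite[Theorem 2.4.2.7]{Grisvard}: for $1<p<\infty$, the map $y\mapsto(y-\Delta y,\partial_ny)$ is an isomorphism from $W^{2,p}$ of the ball onto $L^p\times W^{1-1/p,p}(\partial\X)$. For $p>d/2$, the space $W^{2,p}$ embeds in $H^1$ and compactly in $C(\X)$. By uniqueness of weak solutions, a bounded $H^1$ weak solution of a Neumann problem with $\Delta y\in L^p$, $p>d/2$, and Lipschitz boundary data therefore lies in $W^{2,p}$. Its weak formulation may be tested with any bounded $H^1$ function.

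The function $G$ is such a weak solution, with data $1/g$ and $k$. Indeed, $G\in H^1$ by~\eqref{eq:G}, and integration by parts on $\X\cap\{\rho>R\}$ produces an extra boundary term of size $O(R^{d-1}|\log R|)$, which tends to $0$.

\emph{Step 1: existence.} Fix $p\in(d/2,(d+1)/2)$. By~\eqref{eq:Lp}, multiplication by $\beta/g-1$ is compact from $W^{2,p}$ to $L^p$. Hence $y\mapsto(\beta y/g-\Delta y,\partial_ny)$ is Fredholm of index zero. An element of its kernel satisfies $\int(|Dy|^2+\beta y^2/g)=0$ and so vanishes. Thus a solution $V\in W^{2,p}$ exists. It is smooth away from $e$ by local elliptic regularity.

\emph{Step 2: positivity.} Choose $\gamma>0$ with $\gamma\beta|k|\exp(\beta G)\le1$ on $\partial\X$, and let $y=\gamma\exp(\beta G)-V$. Test the equation for $G$ with $\gamma\beta\exp(\beta G)y^+$, test the equation for $V$ with $y^+$, and subtract. After dropping the nonnegative term that contains $|DG|^2$, we get
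\[
\int_\X\Big(|Dy^+|^2+\frac{\beta(y^+)^2}{g}\Big)\le\int_{\partial\X}\big(\gamma\beta k\exp(\beta G)-1\big)y^+\le0.
\]
Hence $V\ge\gamma\exp(\beta G)>0$ on $\X$.

\emph{Step 3: the regular part.} The function $E=V-\beta V(e)G$ is a weak solution of
\begin{equation}\label{eq:E}
\Delta E=\beta\,\frac{V-V(e)}{g},\qquad\partial_nE=1-\beta V(e)k.
\end{equation}
Suppose that $|V-V(e)|\le C\rho^\alpha$ for some $\alpha\in[0,1)$. This is true for $\alpha=0$. By~\eqref{eq:Lp}, $E\in W^{2,p}$ whenever $d/2<p<(d+1)/(2-\alpha)$.

If $\alpha>1-1/d$, we may take $p>d$, and then $E\in C^1(\X)$. Otherwise Sobolev embedding makes $E$ H\"older continuous of every order below $\alpha+(2-\alpha)/(d+1)$. In particular $E$ is H\"older of order $\alpha+1/(d+1)<1$, and by Lemma~\ref{lm:G} so is $V$. After finitely many repetitions we reach the first case.

\emph{Step 4: the Hessian.} Fix $\bar x\in\X\setminus\{e\}$ and let $s=g(\bar x)/2\le1$. Then $s\le g\le3s$ on $B(\bar x,s)$. Consider
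\[
\hat E(y)=\frac{E(\bar x+sy)-E(\bar x)}{s},\qquad|y|<1,\quad\bar x+sy\in\X.
\]
The following bounds are uniform in $\bar x$. By Step~3, $\hat E$ is bounded. By~\eqref{eq:E} and the H\"older continuity of $V$, $\Delta\hat E$ is bounded in $C^{0,1/2}$. The normal derivative of $\hat E$ is bounded in $C^2$ on the rescaled boundary, since $k$ is bounded and~\eqref{eq:G} gives $|D^j\langle x,DG\rangle|\le Cg^{-j}$ for $j=1,2$.

The rescaled domain is a ball of radius $1/s\ge1$. The local Schauder estimates in the interior and at a Neumann boundary~\cite[Theorem 6.2 and Lemma 6.29]{GT} bound $|D^2\hat E(0)|$ by the three norms just listed. Thus $g|D^2E|\le C$, and~\eqref{eq:G} gives the same bound for $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Set $c_*=V(e)$ and $\theta_1=\sup g|D^2V|$, and let $\theta\ge\theta_1$. Since $g(e)=0$ and $\min L=0$, we have $F[\psi](e)=\beta\psi(e)$. Consequently,
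\begin{equation}\label{eq:ate}
\text{a continuous function that is nonnegative at $e$ is a supersolution at $e$.}
\end{equation}

\emph{Step 1: $V$ is a solution.} On $\X\setminus\{e\}$, for $u\in\U$,
\[
g\Tr(uD^2V)+L(u)=\beta V+\Tr\big((I-u)(\theta I-gD^2V)\big)+|I-u|^2\ge\beta V,
\]
with equality at $u=I$. So $V$ solves~\eqref{eq:ex2} classically, and hence in the viscosity sense, away from $e$. At $e$ it is a supersolution by~\eqref{eq:ate}.

Take $x^\pm=(x_1,\pm x')\in\partial\X$ near $e$. Then $x^++x^--2e=O(\rho^2)$, so $\psi(x^+)+\psi(x^-)-2\psi(e)=o(\rho)$ for every $\psi\in C^1(\X)$. By Lemmas~\ref{lm:G} and~\ref{lm:V}, the same expression for $V$ is at least $c\rho$ for some $c>0$. Thus no smooth function touches $V$ from above at $e$, and the subsolution condition at $e$ holds vacuously. The same two lemmas give the modulus of continuity of $V$.

\emph{Step 2: every solution $v$ has $0\le v(e)\le c_*$.} The constant $0$ is a subsolution, so $v\ge0$ by Theorem~\ref{th:comparison}(ii). For the upper bound let
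\[
N=\log(2/\rho)+|x|^2+4d/\beta.
\]
On $\X\setminus\{e\}$ we have $g\Delta N\le4d\le\beta N$, and~\eqref{eq:g} gives $\partial_nN=3/2$. For $\eps>0$, the function $v-V-\eps N$ attains its maximum at a point other than $e$. Since $\partial_n(V+\eps N)>1$, the inequality for $F$ holds at that point even if it lies on the boundary. With $u=I$ it gives
\[
\beta v\le g\Delta(V+\eps N)\le\beta(V+\eps N).
\]
So the maximum is nonpositive. Letting $\eps\downarrow0$ and using continuity, we obtain $v\le V$ on $\X$.

\emph{Step 3: barriers with a prescribed value at $e$.} Fix $c\in[0,c_*]$. The function $\underline v=V-(c_*-c)$ is a subsolution, and $\underline v(e)=c$. Define
\[
\overline v=c+M\rho^{1/2}-AG+B\phi,\qquad A=4d\max_\U L,\qquad B=1+A\max|k|.
\]
By~\eqref{eq:g}, $\partial_n\overline v\ge1$ on $\partial\X\setminus\{e\}$. At $x\ne e$ put $\xi=(x-e)/\rho$ and choose the control $u=\xi\otimes\xi+\frac1{4d}(I-\xi\otimes\xi)$. Then
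\[
\Tr\big(uD^2\rho^{1/2}\big)=\frac12\rho^{-3/2}\Big(-\frac12+\frac{d-1}{4d}\Big)\le-\frac18\rho^{-3/2}.
\]
We also have $\langle ue,e\rangle\ge1/(4d)$ and $\Tr(uD^2\phi)\le d\le C\rho^{-3/2}$. With the last bound in~\eqref{eq:G}, this gives
\[
g\Tr(uD^2\overline v)+L(u)\le-\Big(\frac M8-C(A+B)\Big)g\rho^{-3/2}-\frac{A}{4d}+\max_\U L\le0
\]
for large $M$. Since $|G|+|\phi|+|V-c_*|\le C\rho^{1/2}$, we may enlarge $M$ so that $\overline v\ge\max\{0,\underline v\}$. Then $\overline v$ is a classical supersolution away from $e$. It is a supersolution at $e$ by~\eqref{eq:ate}, and $\overline v(e)=c$.

\emph{Step 4: conclusion.} Let $v$ be the pointwise supremum of all subsolutions that lie between $\underline v$ and $\overline v$. By Perron's method (\cite{Ishii87}; see~\cite[Sections 4 and 7]{CIL}), its upper semicontinuous envelope $v^*$ is a subsolution and its lower semicontinuous envelope $v_*$ is a supersolution. The barriers are continuous, so $v^*(e)=v_*(e)=c$. Theorem~\ref{th:comparison}(i) gives $v^*\le v_*$. Hence $v$ is a continuous solution with $v(e)=c$. By the same theorem, two solutions that agree at $e$ coincide.
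\end{proof}

\subsubsection{An Ill-Posed Closed Loop under the Original Hypotheses}

Under $\bH_4$, the minimizer $u^*(x)$ of $\cL^u\psi(x)+L(x,u)$ is Lipschitz for every smooth $\psi$~\cite[Lemma 2.10]{CCV}. The dispersion $\sigma(x,u^*(x))$ need not be Lipschitz, and it can have exactly the degeneracy of the preceding example. On the unit ball take
\begin{equation}\label{eq:ex3}
\U=[0,2],\qquad\mu=0,\qquad\sigma(x,u)=\sqrt{2u}\,I,\qquad L=u^2,\qquad h=0.
\end{equation}
These data satisfy $\bH_1$--$\bH_4$. For $\psi=-g^3/3$ we have $\cL^u\psi+L=u^2-2gu$, so $u^*(x)=g(x)=1-x_1$.

\begin{proposition}\label{pr:loop}
For the data~\eqref{eq:ex3} and the affine feedback $u^*=g$, the equation
\[
dX=\sqrt{2g(X)}\,dW-X\,dl,\qquad X(0)=e,
\]
has two weak solutions with different laws.
\end{proposition}

\begin{proof}
One solution is $X\equiv e$, $l\equiv0$. For the other, let $B$ be normally reflected Brownian motion in $\X$ with generator $\Delta$, started at $e$. Its density at time $t$ is at most $C\max\{1,t^{-d/2}\}$~\cite{BH}. Choose $p\in(d/2,(d+1)/2)$. By~\eqref{eq:Lp} and H\"older's inequality, $\mathbb E[1/g(B(t))]\le C\max\{1,t^{-d/(2p)}\}$, which is locally integrable on $[0,\infty)$.

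Hence $A(t)=\int_0^tds/g(B(s))$ is almost surely finite, continuous and strictly increasing, and $A(t)\ge t/2$. The process $X=B\circ A^{-1}$ spends zero time at $e$. Its martingale part $M$ has covariation matrix $2A^{-1}(t)I=\big(\int_0^t2g(X)\,ds\big)I$. So $W=\int(2g(X))^{-1/2}dM$ is a Brownian motion, and $X$ solves the equation with $l$ the time-changed local time of $B$.
\end{proof}

\begin{remark}
The proof of~\cite[Theorem 2.11]{CCV} infers the well-posedness of such a closed loop from $\bH_1$ and $\bH_4$. By Proposition~\ref{pr:loop}, that inference needs an additional assumption, such as Lipschitz dependence of $\sigma$ on $u$. The theorem is not affected, because a constant control suffices at that step.
\end{remark}

\end{document}
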